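# The Parameterized Approximation Threshold of Metric Uncapacitated Multiple Allocation Hub Location

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the uncapacitated hub location problem (UHL) with multiple allocation, metric distances and a discount factor $\alpha\in[0,1]$. For every $\alpha$ we determine how closely the best solution with at most $p$ hubs can be approximated in time $f(p)$ times a polynomial, when the output may use more than $p$ hubs. The threshold is the root $\rho(\alpha)$ of
$$\rho=1+\max\Big\{2e^{-\rho},\ \frac{(1-\alpha)(\alpha+2e^{-\rho})}{1+\alpha^2}\Big\}.$$
A randomized algorithm attains expected ratio $\rho(\alpha)+\varepsilon$, and no smaller ratio is possible under the randomized Exponential Time Hypothesis. The algorithm branches on groups of hubs and rounds the facet-based formulation of Hamacher, Labbé, Nickel and Sonneborn. For $0<\alpha<0.389$ a ratio strictly larger than $\rho(\alpha)$ is NP-hard, so the superpolynomial dependence on $p$ is necessary unless P = NP. Without branching, the formulation has integrality gap above $1.503$ at $\alpha=0.2$.

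**Keywords:** integer programming, hub location, facility location, parameterized approximation, integrality gap, randomized rounding.

## 1 Introduction

In UHL a planner opens hubs at fixed costs and sends each commodity through one or two open hubs. Travel between hubs is discounted by a factor $\alpha$. For $\alpha=0$ and $\alpha=1$ the problem reduces to uncapacitated facility location (UFL). In between, the cost of a commodity depends on a pair of hubs.

[Hamacher et al., 2000] lifted facets from UFL to UHL and obtained the formulation FACET-UHL, whose relaxation was integral on almost all their test instances. Other strong formulations followed (see [Marín et al., 2006], [Fernández and Zerega, 2025]). This raises the question of how much of the tractability of UFL survives the passage to pairs of hubs.

For metric UFL the answer is known. Let $\rho_*=1.463\ldots$ solve $\rho=1+2e^{-\rho}$. The lower bound $\rho_*$ of [Guha and Khuller, 1999] is attained in polynomial time and equals the integrality gap ([OpenAI, 2026], [Hajiaghayi et al., 2026]). It had been attained earlier with the number of facilities as a parameter [Cohen-Addad et al., 2019]. For metric UHL with multiple allocation, the best published ratio we know of that holds for all $\alpha$ is $2.173$ ([Jost, 2023], building on [Benedito and Pedrosa, 2019]). The only published lower bound we know of is inherited from UFL.

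We determine the exact threshold for UHL with the number of hubs as a parameter. It equals $\rho_*$ for $\alpha=0$ and for $\alpha\ge0.367\ldots$, and is larger in between. We also prove a separation that does not occur in UFL: for $0<\alpha<0.389$, polynomial time cannot reach the parameterized threshold unless P = NP. We do not determine the polynomial time threshold.

The closest earlier work is [Cohen-Addad et al., 2019], from which we take the idea of guessing a leader near each optimal facility. Their analysis uses submodularity, which fails for pairs of hubs. We replace it by a selection lemma (Lemma 4.2) that extends the fair contention resolution of [Feige and Vondrák, 2010]. We also use the radii of [Mettu and Plaxton, 2003] and the covering gadget of [Feige, 1998].

Section 2 gives the formulation and the results. Section 3 describes the branching, and Section 4 the rounding. The lower bounds are proved in Section 5, and Section 6 lists what remains open.

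## 2 Formulation of UHL and Main Results

Let $\mathcal H$ be a set of $n$ potential hubs with fixed costs $F_j>0$. Let $\mathcal K$ be a set of $q$ commodities with origins $o_k$, destinations $t_k$ and demands $W_k>0$. All points lie in a metric space with distance $d$. All data, including $\alpha$, are rational, and $L$ is the input length. Put
$$c_k(i,j)=d(o_k,i)+\alpha d(i,j)+d(j,t_k),\qquad z(S)=\sum_{j\in S}F_j+\sum_kW_k\min_{i,j\in S}c_k(i,j).$$
Let $\mathrm{OPT}$ be the minimum of $z(S)$ over nonempty sets $S$, and $\mathrm{OPT}_p$ the minimum subject to $|S|\le p$. Written with ordered routes, the relaxation of FACET-UHL is
$$\begin{aligned}
\min\quad&\sum_{i,j,k}W_kc_k(i,j)X_{ijk}+\sum_jF_jY_j\\
\text{s.t.}\quad&\sum_{i,j}X_{ijk}=1&&\text{for all }k,\qquad(1)\\
&\sum_iX_{ijk}+\sum_{i\ne j}X_{jik}\le Y_j&&\text{for all }j,k,\qquad(2)\\
&X\ge0,\quad Y\le1.
\end{aligned}$$

For $\chi\in\{0,1\}$ consider the equation
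$$\rho=1+\max\Big\{2e^{-\rho},\ \frac{1-\alpha}{1+\alpha^2}\big(\alpha+2e^{-\rho}+\chi\alpha e^{-2\rho}\big)\Big\}.\tag3$$
Its right side decreases in $\rho$, so it has a unique root. We call the root $\rho(\alpha)$ if $\chi=0$ and $\rho^+(\alpha)$ if $\chi=1$.

**Theorem 2.1** *Let $\alpha\in[0,1]$. Given an instance, an integer $p\ge1$ and $\varepsilon>0$, one can compute in time $f(p,\varepsilon)L^{O(1)}$*

*(a) deterministically, a number $\Lambda$ with $\mathrm{OPT}/\rho(\alpha)\le\Lambda\le(1+\varepsilon)\mathrm{OPT}_p$;*

*(b) a random set $S$, possibly of more than $p$ hubs, with $\mathbb E\,z(S)\le(\rho(\alpha)+\varepsilon)\mathrm{OPT}_p$.*

**Theorem 2.2** *Fix a rational $\alpha\in[0,1]$ and $\varepsilon>0$. The following hold even if all fixed costs are equal.*

*(a) Under the Exponential Time Hypothesis (ETH), no algorithm with running time $f(p)L^{O(1)}$, $f$ computable, distinguishes $\mathrm{OPT}_p\le Z$ from $\mathrm{OPT}>(\rho(\alpha)-\varepsilon)Z$ for a given $Z$.*

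*(b) It is NP-hard to approximate $\mathrm{OPT}$ within $\rho^+(\alpha)-\varepsilon$.*

*(c) The integrality gap of FACET-UHL is at least $\rho^+(\alpha)$.*

Part (a) extends to randomized algorithms under the randomized version of ETH.

Substituting $\rho_*$ into (3) shows that $\rho(\alpha)>\rho_*$ exactly for $0<\alpha<2/\rho_*-1=0.367\ldots$. It also shows that $\rho^+(\alpha)>\rho(\alpha)$ exactly for $0<\alpha<\tanh^2(\rho_*/2)=0.389\ldots$. The maximum of $\rho(\alpha)$ is $1.498\ldots$.

| $\alpha$ | 0 | 0.1 | 0.2 | 0.3 | 0.39 to 1 |
|---|---|---|---|---|---|
| $\rho(\alpha)$ | 1.463 | 1.490 | 1.497 | 1.483 | 1.463 |
| $\rho^+(\alpha)$ | 1.463 | 1.493 | 1.503 | 1.491 | 1.463 |

Table 1: The roots of (3), truncated to three decimals

We will use that $1.46<\rho(\alpha)<1.5$. The upper bound holds because $2e^{-1.5}<0.4463$ and
$$\tfrac12(1+\alpha^2)-(1-\alpha)(\alpha+0.4463)=1.5\alpha^2-0.5537\alpha+0.0537>0.$$

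## 3 Branching on groups of hubs

Let $0<\varepsilon\le1/5$. Fix a set $O=\{h_1,\dots,h_{p'}\}$ attaining $\mathrm{OPT}_p$, with a cheapest route for each commodity. By trying polynomially many powers of two, we may assume that we know a number $Z$ with $\mathrm{OPT}_p\le Z\le2\,\mathrm{OPT}_p$.

Each commodity $k$ gives two *terminals* $v$, its origin and its destination, each of weight $w_v=W_k$. Let $h(v)\in O$ be the hub next to $v$ on the route. For every hub or terminal $x$, define $r(x)>0$ by
$$\sum_vw_v\big(r(x)-d(v,x)\big)_+=\varepsilon Z/p,$$
and put $R(x)=(1+5\varepsilon)r(x)$. The function $r$ is 1-Lipschitz, and
$$\sum_vw_vd(v,h(v))\le\mathrm{OPT}_p,\qquad\sum_vw_v\big(r(h(v))-d(v,h(v))\big)_+\le\varepsilon Z.\tag4$$
The *ball* of $x$ consists of the terminals within distance $r(x)$ of $x$. Its weight is at least $\varepsilon Z/(p\,r(x))$.

**Lemma 3.1** *In polynomial time one can find $O(p\varepsilon^{-2}\log(n+2q))$ terminals, called leaders, such that every hub $h$ has a leader within distance $(1+2\varepsilon)r(h)$.*

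**Proof:** Give terminal $v$ the measure $w_vr(v)$. Since $r(v)\le d(v,h(v))+r(h(v))$, the total measure is at most $3Z$ by (4). Call a ball heavy if its measure is at least $\varepsilon^2Z/p$. In any family of heavy balls, some terminal lies in a fraction $\varepsilon^2/(3p)$ of them. The greedy algorithm therefore meets all heavy balls with the stated number of terminals.

If the ball of $x$ is not heavy, it contains a terminal $v$ with $r(v)<\varepsilon r(x)$. Start at $h$ and repeat this step until the ball is heavy. That ball contains a leader within distance $r(h)(1+\varepsilon+\varepsilon^2+\cdots)\le(1+2\varepsilon)r(h)$ of $h$. □

A *branch* is a list of at most $p$ nonempty *groups* $G_g\subseteq\mathcal H$. A route $(i,j)$ of commodity $k$ is *protected* if the following two conditions hold.

- **(P1)** Some group lies entirely within distance $2R(i)$ of $i$, and some group lies entirely within distance $2R(j)$ of $j$.
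- **(P2)** There are $g,g'$ such that for all $x\in G_g$ and $x'\in G_{g'}$,
$$c_k(x,x')\le c_k(i,j)+2R(i)+2R(j)+2\alpha\min\{R(i),R(j)\}.$$

The *branch LP* is the relaxation of FACET-UHL on the disjoint union of the groups, with three changes.

1. We require $\sum_{i\in G_g}Y_i=1$ for each $g$.
2. We allow only protected routes, and no route with two different hubs of the same group.
3. We raise the access distances to $\max\{d(o_k,i),R(i)\}$ and $\max\{d(j,t_k),R(j)\}$.

**Theorem 3.2** *In time $f(p,\varepsilon)L^{O(1)}$ one can list branches such that one of the branch LPs has value at most $(1+9\varepsilon)\mathrm{OPT}_p$.*

**Proof:** For $h\in O$, let its *proxy* $\hat h$ minimize $d(h,\cdot)+R(\cdot)$ over $O$. Then
$$d(h,\hat h)+R(\hat h)\le R(h),\qquad R(\hat h)\le d(\hat h,h')+R(h')\quad\text{for all }h'\in O.\tag5$$
Let $I$ be the set of indices $g$ for which $h_g$ is a proxy. For $g\in I$ put $r_g=r(h_g)$, and choose a leader $\ell_g$ within $(1+2\varepsilon)r_g$ of $h_g$. We claim that
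$$r(\ell_g)/3\le r_g\le3p\,r(\ell_g)/\varepsilon^2.\tag6$$
The first inequality follows from the Lipschitz property. For the second, (4) and the weight of the ball of $\ell_g$ give a hub $h'\in O$ with
$$d(\ell_g,h')\le(1+p/\varepsilon)r(\ell_g)\le2p\,r(\ell_g)/\varepsilon.$$
Hence $R(h')\le6p\,r(\ell_g)/\varepsilon$. Now (5) gives $(1+5\varepsilon)r_g\le(1+2\varepsilon)r_g+8p\,r(\ell_g)/\varepsilon$, which proves (6).

For $g,g'\in I$, let $u_{gg'}$ be $d(h_g,\ell_{g'})$ rounded up to a multiple of $\varepsilon r(\ell_g)$. Define
$$G_g=\{x\in\mathcal H:d(x,\ell_{g'})\le u_{gg'}\text{ for all }g'\in I\}\quad(g\in I),\qquad G_g=\mathcal H\quad(g\notin I).$$
Then $h_g\in G_g$ for all $g$.

The distances $d(h_g,\ell_{g'})$ and $d(\ell_g,\ell_{g'})$ differ by at most $2r_g$. So by (6), the leaders leave only $O(p/\varepsilon^3)$ candidates for each $u_{gg'}$. We enumerate $p'$, $I$, the leaders and these numbers. As $(\ln N)^p\le p!\,N$ for $N\ge1$, this takes the stated time.

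For $g,g'\in I$, $x\in G_g$ and $x'\in G_{g'}$ we have
$$\begin{aligned}
d(x,h_g)&\le(2+7\varepsilon)r_g,\\
d(x,x')&\le u_{gg'}+u_{g'g'}\le d(h_g,h_{g'})+(2+7\varepsilon)r_{g'}+3\varepsilon r_g.
\end{aligned}$$
The same bounds hold with the two groups exchanged. Hence
$$c_k(x,x')\le c_k(h_g,h_{g'})+2R(h_g)+2R(h_{g'})+2\alpha\min\{R(h_g),R(h_{g'})\}.$$
For $i,j\in O$ we also have $c_k(\hat i,\hat j)\le c_k(i,j)+2d(i,\hat i)+2d(j,\hat j)$. By (5), the groups of $\hat i$ and $\hat j$ therefore witness (P1) and (P2) for the route $(i,j)$.

Thus $O$ is feasible for the branch LP. By (4), raising the access distances costs at most $(1+5\varepsilon)\varepsilon Z+5\varepsilon\,\mathrm{OPT}_p\le9\varepsilon\,\mathrm{OPT}_p$. □

## 4 Rounding the branch LP

Write $\rho=\rho(\alpha)$, $\tau=\rho-1$ and $\lambda=e^{-\rho}$. Then $0.46<\tau<0.5$ and $0.223<\lambda<0.233$.

**Theorem 4.1** *Let $(X,Y)$ be feasible for a branch LP. Open one hub of each group according to $Y$. In addition, open each hub $i$ with probability $1-e^{-\tau Y_i}$. If all choices are independent, the expected cost is at most $\rho$ times the cost of $(X,Y)$.*

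Each hub opens with probability at most $\rho Y_i$. It remains to bound the routing cost of one commodity $(o,t)$ of unit demand.

Call its routes *single* or *double* according to their number of hubs. Let $s$ and $m=1-s$ be their total $X$-masses, and put
$$x=e^{-\rho m},\qquad y=e^{-\rho s},\qquad\text{so that }xy=\lambda.$$
Averages over routes are weighted by $X$.

By the facet inequality (2), the value $Y_i$ can be divided among the routes through $i$. We may therefore generate *marks* together with the open hubs. There is one possible mark for each route $e$ and each hub of $e$, and its *mass* is $X_e$. Each group independently produces at most one of its marks, each with probability equal to its mass. In addition, each mark appears independently with probability $1-e^{-\tau X_e}$. A marked hub is open.

A family of marks of mass $u$ is hit with probability at least $1-e^{-\rho u}$, which is concave in $u$. Integration over level sets gives, for a family of mass $M$ carrying real values $v$ with average $\bar v$,
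$$\mathbb E\max\big(\{0\}\cup\{\text{values of the marks that appear}\}\big)\ge(1-e^{-\rho M})\bar v.\tag7$$

Until the proof of Theorem 4.1, assume $m>0$ and consider only the *first* and *second* marks of double routes. Let $A_g$ and $B_g$ be their masses in group $g$. No double route has both hubs in one group, so
$$\sum_gA_g=\sum_gB_g=m,\qquad A_g+B_g\le m.$$
The probabilities of no first mark, no second mark, and no mark at all are
$$P_1=e^{-\tau m}\prod_g(1-A_g),\quad P_2=e^{-\tau m}\prod_g(1-B_g),\quad P_0=e^{-2\tau m}\prod_g(1-A_g-B_g).$$
For $i=1,2$ put $\bar P_i=\max\{P_i,x^2\}$ and $\Delta_i=x-\bar P_i$. Put $\Delta=\Delta_1+\Delta_2$ and $\Delta_0=x^2-P_0$. All these numbers are nonnegative.

Let $\varphi(b)=e^{-b}-1+b=b^2\int_0^1(1-u)e^{-bu}\,du$. If $P_2>0$, then
$$x-P_2=P_2\Big(\prod_g\Big(1+\frac{\varphi(B_g)}{1-B_g}\Big)-1\Big)\ge\sum_g\varphi(B_g)\frac{P_2}{1-B_g},\qquad\frac{P_2}{1-B_g}\le xe^{B_g}.\tag8$$
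The analogous bounds hold for $P_1$.

The next lemma allows the value of a first mark to depend on whether a second mark exists.

**Lemma 4.2** *Let $V$ be the event that there is no second mark. For real numbers $v_e$ and nonnegative numbers $v'_e$ on the double routes,*
$$\mathbb E\max\big(\{0\}\cup\{v_e+\mathbf 1_Vv'_e:e\text{ has a first mark}\}\big)\ge(1-\bar P_1)\bar v+(\bar P_2-x^2)\bar v'.$$
*The same holds with first and second marks exchanged.*

**Proof:** Put $\pi=\bar P_2-x^2$, so that $0\le\pi\le1-\bar P_1$. By integration over level sets, it suffices to show the following for sets $T\subseteq T'$ of first marks with masses $u\le u'$:
$$\Pr(T\text{ hit})+\Pr(T\text{ missed},\,T'\text{ hit},\,V)\ge\frac{(1-P_1)u+\pi(u'-u)}m.\tag9$$

*Reduction to whole groups.* The left side equals
$$1-\Pr(T\text{ missed},V^c)-\Pr(T'\text{ missed},V).$$
Regard it as a function of the masses $0\le u_g\le u_g'\le A_g$ of $T$ and $T'$ in one group. Each subtracted term is a decreasing exponential times a nonnegative, nonincreasing affine function of one of these masses, and hence is convex. So it suffices to check the vertices of this triangle. We may therefore assume that $T$ and $T'$ consist of whole groups.

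*Reduction to the case $u'=m$.* For nonempty unions of groups $U\subseteq U'$, we have
$$\frac{\Pr(U\text{ hit})}{\operatorname{mass}(U)}\ge\frac{\Pr(U'\text{ hit})}{\operatorname{mass}(U')}.\tag{10}$$
Indeed, $\Pr(U'\text{ hit})\le\Pr(U\text{ hit})+\rho\Pr(U\text{ missed})\operatorname{mass}(U'\setminus U)$, while $\Pr(U\text{ hit})\ge\rho\Pr(U\text{ missed})\operatorname{mass}(U)$.

Let $\omega$ and $\omega'$ be the probabilities of hitting $T$ and its complement among the first marks. Put $P=1-\omega$, $\bar u=m-u$ and $Q=\Pr(T\text{ missed},V)$. By (10), inequality (9) holds if $u'=u$ or $\pi=0$. It also holds if $P=0$. So assume $\bar u,P>0$ and $\pi=P_2-x^2>0$.

Conditioning on $T$ being missed and on $V$ only makes the other first marks more likely. By (10), the left side of (9) is therefore at least $\omega+Q\omega'(u'-u)/\bar u$. This is affine in $u'$, so it remains to compare it with the right side at $u'=m$.

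Put $\xi=PP_2-Q$. Using $1-P_1=\omega+P\omega'$, the required inequality becomes
$$m\omega'\xi\le(1-P_2)(\omega\bar u-P\omega'u)+\bar u(x^2-P_1P_2).\tag{11}$$

*Proof of (11).* Sums now run over the groups of $T$. Put $\zeta_g=A_g/(1-A_g)$, $\zeta=\sum\zeta_g$ and $q_g=P_2/(1-B_g)$. Since $1-A-B=(1-A)(1-B)-AB$,
$$\xi\le P\sum\zeta_gB_gq_g.$$
Next, $\omega/P\ge(1+\tau u)(1+\zeta)-1$ and $\zeta=u+\sum A_g\zeta_g\le u+u\zeta$. Hence
$$\omega/P\ge\rho u+\tau u\zeta+\sum A_g\zeta_g\qquad\text{and}\qquad\omega/P\ge\rho\zeta.$$
Also $\omega'\le1-(1-\bar u)(1-\tau\bar u)=\rho\bar u-\tau\bar u^2$, which gives $\rho\bar u/\omega'\ge1+\tau\bar u/\rho$. Together these yield
$$\rho\big(\omega\bar u/\omega'-Pu\big)\ge P\sum\zeta_g(\tau m+A_g).$$
Multiply (11) by $\rho/\omega'$, and use $x^2-P_1P_2\ge x(x-P_2)$ and (8). It then suffices to prove, for each group of $T$,
$$P\zeta_g\Big(\rho mB_g-\frac{1-P_2}{q_g}(\tau m+A_g)\Big)\le x\varphi(B_g).$$
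We have $P\zeta_g\le A_g$ and $m\ge A_g+B_g$. By (8), $(1-P_2)/q_g\ge e^{\rho m-B_g}-1+B_g\ge\rho m$. So the left side is at most
$$\rho mA_g\big((1-\tau)B_g-\rho A_g\big)_+\le\tfrac14(1-\tau)^2B_g^2\le0.073B_g^2.$$
The right side is at least $\lambda B_g^2/e\ge0.082B_g^2$. □

**Lemma 4.3** *We have*
$$P_0\ge(1-m)^2e^{-2\tau m},\qquad\Delta_0\le2m^2x^2\le(1-x)^2,\qquad\Delta\ge\tfrac12(1+m)\Delta_0.$$

**Proof:** The first bound follows from $1-u\ge(1-m)^{u/m}$ for $0\le u\le m$. It gives $P_0/x^2\ge(1-m)^2e^{2m}\ge1-2m^2$. Since $(1-x)/x\ge\rho m\ge\sqrt2\,m$, the second claim follows.

If $P_1<x^2$ or $P_2<x^2$, then $\Delta\ge x(1-x)\ge\min\{x^2,(1-x)^2\}\ge\Delta_0$.

Otherwise put $q_g'=P_1/(1-A_g)$ and $q_g=P_2/(1-B_g)$. By Jensen's inequality, $\varphi(b)\ge\frac12b^2e^{-b/3}$. So (8) and the AM-GM inequality give
$$\Delta\ge e^{-m/6}\sum_gA_gB_g\sqrt{q_gq_g'},\qquad\sqrt{q_gq'_g}\le xe^{m/2}.$$
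Hence $P_1P_2-P_0\le\sum_gA_gB_gq_gq'_g\le xe^{2m/3}\Delta$. Moreover $x^2-P_1P_2\le x\Delta$. The third claim now follows from
$$x(1+e^{2m/3})\le e^{-1.46m}+e^{-0.79m}=2e^{-1.125m}\cosh(0.335m)\le2e^{-m}\le\frac2{1+m}.\qquad\square$$

For a double route $e$, let $a_e$ and $b_e$ be its raised access distances and $D_e$ the distance between its hubs. Put $C_e=a_e+\alpha D_e+b_e$. Let $a,b,D,C$ be the averages, and put
$$\sigma=a+b,\qquad\theta=(1-\alpha)D,\qquad\theta'=\min\{\theta,(1+\alpha)\sigma\},\qquad E=C+(2+\alpha)\sigma.$$
Let $c$ be the average raised cost of the single routes, or $c=E/3$ if there are none.

Every set that meets all groups offers a route of cost at most $E_0=\min\{E,3c\}$. This follows from (P2) for double routes and from (P1) for single routes. Define
$$G=\begin{cases}(1-x^2)\theta+(2+\alpha)x^2\sigma&\text{if }\theta<\alpha\sigma,\\[2pt] \alpha(1-x)^2\sigma+2x(1-x)\theta'+(2+\alpha)x^2\sigma+\big(2\alpha\sigma\Delta_0-(\theta'-\alpha\sigma)\Delta\big)_+&\text{otherwise.}\end{cases}$$

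**Lemma 4.4** *If a random set meets all groups and contains the marked hubs of the double routes, then its expected routing cost is at most $\mathcal T=C+G-P_0(E-E_0)$.*

**Proof:** Either hub of $e$, used alone, gives a route of cost at most $C_e+(1-\alpha)D_e$. By (7) with $M=2m$, the expected cost is at most $(1-x^2)(C+\theta)+x^2E_0$. Since $P_0\le x^2$, this settles the case $\theta<\alpha\sigma$.

For the other case, assume by symmetry that $b\le a$, and put $\delta=2\alpha b$. We use two constructions.

*Combining hubs of different routes.* A route $(h,h')$ costs at most $f_1(h)+f_2(h')$, where
$$f_1(h)=d(o,h)+\alpha d(h,t),\qquad f_2(h')=(1+\alpha)d(h',t).$$
At the first and second hub of $e$, these functions are at most $f_{1e}=a_e+\alpha(D_e+b_e)$ and $f_{2e}=(1+\alpha)b_e$, respectively. The averages satisfy $\bar f_1+\bar f_2=C+\delta$. Both functions are $(1+\alpha)$-Lipschitz. So by (P1) there are always open hubs at which they are at most
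$$\beta_1=\bar f_1+2(1+\alpha)a,\qquad\beta_2=\bar f_2+2(1+\alpha)b.$$

*Completing one route.* An open first hub of $e$ can be used alone. It can also be combined with an open hub within $2b_e$ of the second hub of $e$. Choose the same option for all $e$, namely the one with the smaller average bound. This gives cost bounds $z_{1e}$ with average $C+\kappa_1$, where $\kappa_1=\min\{\theta,2(1+\alpha)b\}$. Second hubs similarly give bounds $z_{2e}$ with average $C+\kappa_2$, where $\kappa_2=\min\{\theta,2(1+\alpha)a\}$.

Let $M_1$ be the maximum in Lemma 4.2 for $v_e=\beta_1-f_{1e}$ and $v'_e=(f_{1e}+\beta_2-z_{1e})_+$. Define $M_2$ symmetrically. In every outcome the routing cost is at most
$$\beta_1+\beta_2-M_1-M_2-\mathbf 1_{\{\text{no mark}\}}(\beta_1+\beta_2-E_0).$$
If both kinds of marks appear, this is the bound from combining hubs. If only first marks appear, it is the least of $\beta_1+\beta_2$ and the numbers $f_{1e}+\beta_2$ and $z_{1e}$ for marked $e$. The case of only second marks is symmetric. With no marks it is $E_0$.

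By Lemma 4.2, the expectation is at most $C+G'-P_0(E-E_0)$, where
$$\begin{aligned}
G'&=\delta+(\bar P_2-x^2)(\kappa_1-\delta)+(\bar P_1-x^2)(\kappa_2-\delta)+2(1+\alpha)x^2\sigma-P_0(\delta+\alpha\sigma)\\
&=(1-x)^2\delta+x(1-x)(\kappa_1+\kappa_2)+(2+\alpha)x^2\sigma+\Delta_0(\delta+\alpha\sigma)-\Delta_2(\kappa_1-\delta)-\Delta_1(\kappa_2-\delta).
\end{aligned}$$
Now use $\kappa_1\le\kappa_2$, $\kappa_1+\kappa_2\le2\theta'$, $\delta\le\alpha\sigma$ and $\Delta_0\le(1-x)^2$. This gives
$$G'\le\alpha(1-x)^2\sigma+2x(1-x)\theta'+(2+\alpha)x^2\sigma+\big[2\delta\Delta_0-(\kappa_1-\delta)\Delta\big].$$
For fixed $\theta$, the bracket is convex in $b\in[0,\sigma/2]$ and vanishes at $b=0$. It is therefore at most the positive part of its value at $b=\sigma/2$. Hence $G'\le G$. □

**Lemma 4.5** *There is an $N$ with $0\le N\le yP_0$ such that*
$$1-y+3N\le\rho s\qquad\text{and}\qquad y(C+G)-NE\le\rho mC.$$

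**Proof:** Let $\psi(s)=\varphi(\rho s)=\rho s-1+y$, and take $N=\lambda\psi(s)/\psi(1)$. By (3), $\psi(1)=\rho-1+\lambda\ge3\lambda$. So $3N\le\psi(s)$, which is the first inequality. It also follows that both $N$ and $y-3N$ are convex in $m$.

By the integral formula for $\varphi$, the function $\psi(s)/s^2$ is decreasing and log-convex. The ratio of its values at $0$ and $1$ is $\rho^2/(2\psi(1))\le1.125/0.692<e^{1/2}<e^{2-\rho}$. With Lemma 4.3 we obtain
$$\lambda s^2\le N\le\lambda s^2e^{(2-\rho)m}\le yP_0\le\lambda x.\tag{12}$$

Put $K=2\lambda+(\rho-1-2\lambda)m$. Then $K\ge2\lambda$, and $\psi(s)\le s\psi(1)$ gives $\rho m-y+3N\ge K$. For the second inequality of the lemma it therefore suffices to prove
$$yG\le(K+\alpha N)\sigma+(K-2N)\alpha D.\tag{13}$$
By (12), $K-2N\ge2\lambda(1-x)\ge0$.

The case $\sigma=0$ is trivial, so normalize $\sigma=1$. If $\alpha=1$, then $\theta=0$. Otherwise the right side of (13) is affine and nondecreasing in $\theta$. As a function of $\theta$, $G$ is affine on $[0,\alpha)$, can only jump upwards at $\alpha$, is convex on $[\alpha,1+\alpha]$, and is constant afterwards. It thus suffices to check three values.

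*Case (a): $\theta=0<\alpha$.* We need $(2+\alpha)\lambda x\le K+\alpha N$. This follows from $N\ge\lambda(3x-2)$, which holds because $N\ge\lambda(1-2m)$ and $1-x\ge(1-\lambda)m\ge2m/3$.

*Case (b): $\theta=\alpha<1$.* Here $G=\alpha+2x^2+2\alpha\Delta_0$, and $y\Delta_0\le\lambda x-N$ by (12). It suffices to show that
$$\alpha(y-3N)+2(1+\alpha)\lambda x+\frac{2\alpha^2}{1-\alpha}(N-\lambda)\le2\lambda.$$
The left side is convex in $m$, and equality holds at $m=0$. At $m=1$ the inequality is equivalent to
$$(1+2\lambda+2\lambda^2)\alpha^2-(1+2\lambda)\alpha+2\lambda(1-\lambda)\ge0.$$
The discriminant is $1-4\lambda-4\lambda^2+16\lambda^4$, which is negative for $0.223<\lambda<0.233$.

*Case (c): $\theta=1+\alpha$, $\alpha<1$.* Here $G=\alpha+2x+(2\alpha\Delta_0-\Delta)_+$. Compared with case (b), the left side of (13) grows by at most $2\lambda(1-x)$. The right side grows by $(K-2N)\alpha/(1-\alpha)$. This settles $\alpha\ge1/2$.

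For $\alpha\le1/2$, Lemma 4.3 and $2mx\le1$ give
$$y(2\alpha\Delta_0-\Delta)_+\le\alpha(1-m)y\Delta_0\le\alpha\lambda m(1-m).$$
So it suffices to show that
$$(1-\alpha)\big[\alpha\big(y+\lambda m(1-m)\big)+2\lambda\big]+\alpha(1+3\alpha)N\le(1+\alpha^2)K.$$
The left side is convex in $m$, since $y''=\rho^2y\ge2\lambda$. The right side is affine. Equality holds at $m=0$. At $m=1$ the inequality reads $(1-\alpha)(\alpha+2\lambda)\le(1+\alpha^2)(\rho-1)$, which holds by (3). □

**Proof of Theorem 4.1:** If $m=0$, then (7) bounds the expected routing cost by $(1-\lambda)c+3\lambda c\le\rho c$.

Let $m>0$. If some single route of raised cost below $\mathcal T$ is marked, use the cheapest one. Conditional on no such mark, the groups remain independent, and the marks of double routes only become more likely. Discarding marks at random restores their original distribution. So Lemma 4.4 bounds the conditional expected cost by $\mathcal T$.

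By (7) and Lemma 4.5, the expected routing cost is at most
$$(1-y)c+y\mathcal T\le(1-y)c+y(C+G)-N(E-3c)\le\rho(sc+mC).$$
This is $\rho$ times the cost of the commodity in the branch LP. □

**Proof of Theorem 2.1:** Let $\Lambda$ be the least value of the branch LPs of Theorem 3.2, and round a solution attaining it by Theorem 4.1. To work with rational probabilities, replace $1-e^{-\tau Y_i}$ by $\tau'Y_i$ for a rational $\tau'\in[\tau,\tau+\varepsilon]$. This cannot increase the expected routing cost, and the factor on the fixed costs is at most $\rho+\varepsilon$. Rescaling $\varepsilon$ gives both parts. □

## 5 Lower bounds

A *label cover instance* consists of a bipartite graph on $U\cup V$ in which all vertices of $U$ have the same degree, two label sets $\Sigma$ and $\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge $e$. A labeling satisfies $e=uv$ if $\pi_e$ sends the label of $u$ to that of $v$. The *value* is the largest fraction of edges that can be satisfied.

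**Proposition 5.1** *For every fixed $\eta>0$, distinguishing value $1$ from value at most $\eta$ is NP-hard. Under ETH it cannot be done in time $f(\text{number of edges})$ times a polynomial.*

The first claim is due to [Arora et al., 1998] and [Raz, 1998]. For the second, [Guruswami et al., 2024] prove under ETH that, for some $\delta>0$, no fixed-parameter algorithm distinguishes satisfiable 2-CSP instances from those of value at most $1-\delta$. The parameter is the number of variables. Pass to the constraint–variable game and repeat it a constant number of times. By [Rao, 2011], repetition reduces the value of such a game exponentially, at a rate independent of the label sets.

A random *star* is obtained by taking the endpoint in $V$ of a random edge and then drawing independent random edges at that vertex. The endpoint in $U$ of each of these edges is uniform.

Suppose the value is at most $\eta$, and $L_u,L'_u\subseteq\Sigma$ are lists of size at most $J$. For a random star $(e,e')$ with endpoints $u,u'\in U$,
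$$\mathbb E\,|\pi_e(L_u)\cap\pi_{e'}(L'_{u'})|\le J^2\eta.\tag{14}$$
To see this, label each $u$ randomly from $L_u$. Label each $v$ by projecting a random member of $L'_{u'}$ along a random edge $u'v$.

Fix a power of two $\ell$. A random *test* consists of a star $(e_1,\dots,e_\ell)$ with endpoints $u_1,\dots,u_\ell$, and an independent function $\phi:\Sigma'\to\{1,\dots,\ell\}$. We draw $\phi$ from an $\ell^2$-wise independent uniform family of polynomial size. A pair $(u_i,\sigma)$ *covers* the test if $\phi(\pi_{e_i}(\sigma))=i$. This is a version of the gadget in [Feige, 1998].

**Lemma 5.2** *The $|U|$ pairs of a labeling of value $1$ cover every test. For every $\varepsilon>0$ there are $\ell$ and $\eta$ such that, if the value is at most $\eta$, any $\gamma|U|$ pairs miss a random test with probability at least $e^{-\gamma}-\varepsilon$.*

**Proof:** For the first claim, let $i$ be the image under $\phi$ of the label of the center.

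For the second, view the pairs as lists $L_u$, and put $\nu=\sum_i|L_{u_i}|$. Then $\mathbb E\nu=\gamma\ell$. If $\nu\le\ell^2$ and the projected lists are pairwise disjoint, the test is missed with probability at least $(1-1/\ell)^\nu$. If $\nu>\ell^2$, this expression is below $e^{-\ell}$. By (14) and Jensen's inequality, the probability of a miss is at least
$$(1-1/\ell)^{\gamma\ell}-e^{-\ell}-\ell^6\eta.$$
The first term tends to $e^{-\gamma}$ uniformly in $\gamma\ge0$ as $\ell$ grows. □

**Proof of Theorem 2.2:** Take $\chi=0$ for part (a), and $\chi=1$ for parts (b) and (c). Let $\rho$ be the root of (3). In each construction the demands are probabilities with sum $1$, and every hub has fixed cost $\Phi/p$. Rational approximations of $\Phi$ suffice.

*Case 1: the first term attains the maximum in (3).* We use the construction of [Guha and Khuller, 1999]. The hubs are the pairs $(u,\sigma)$, and $p=|U|$. Each test gives a commodity whose origin and destination coincide. This point is at distance $1$ from the covering pairs and $3$ from the others. All other distances are $2$.

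Put $\Phi=4e^{-\rho}$. If the value is $1$, then $\mathrm{OPT}_p\le\Phi+2$. If the value is at most $\eta$, a solution with $\gamma p$ hubs costs at least $\gamma\Phi+2+4e^{-\gamma}-4\varepsilon$. This is least at $\gamma=\rho$, where it equals $\rho(\Phi+2)-4\varepsilon$.

*Case 2: the second term attains the maximum.* Then $\alpha<1$. Put
$$D=\frac{2(1+\alpha)}{1-\alpha},\qquad C=2+\alpha D=\frac{2(1+\alpha^2)}{1-\alpha},\qquad\Phi=4e^{-\rho}+4\chi\alpha e^{-2\rho}.$$

*The commodities.* Draw two tests and a star $(e,e')$ independently. For $\chi=1$, call this tuple the *type*. For $\chi=0$, the type is the tuple with the two functions $\phi$ deleted.

Number the types by distinct elements $\iota$ of a large prime field $\mathbb F_Q$. Define the bipartite graphs
$$\Gamma_\iota=\{(z,z')\in\mathbb F_Q^2\times\mathbb F_Q^2:z_1z_1'+z_2+z_2'=\iota\}.$$
They are edge-disjoint and $Q$-regular. Two distinct vertices on one side have one common neighbor if their first coordinates differ, and none otherwise. The second singular value is therefore $\sqrt Q$. For a random edge $(z,z')$ and any real functions $f,g$, this gives
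$$\big|\mathbb E f(z)g(z')-\mathbb Ef\,\mathbb Eg\big|\le Q^{-1/2}\big(\mathbb Ef^2\,\mathbb Eg^2\big)^{1/2}.\tag{15}$$
A commodity consists of the two tests, the star $(e,e')$, and a random edge $(z,z')$ of the graph of its type.

*The metric.* For each $(z,w)\in\mathbb F_Q^2\times U$ there is a left and a right *component*. Each component has hubs $(u,\sigma,\sigma')\in U\times\Sigma\times\Sigma$, joined pairwise by edges of length $2$.

Consider a commodity whose star $(e,e')$ has endpoints $w,w'\in U$. Its origin is a new point attached to the left component $(z,w)$. It has edges of length $1$ to the *near* hubs, those for which $(u,\sigma)$ covers the first test. It has edges of length $3$ to the other hubs of the component. Its destination is attached in the same way to the right component $(z',w')$, using the second test.

Join a near hub of the origin to a near hub of the destination by a *link* of length $D$ if their third coordinates have the same image under $\pi_e$ and $\pi_{e'}$, respectively. Take shortest path distances, truncated at $4D$.

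Put $p=2Q^2|U|^2$. For $\chi=0$, this is bounded in terms of $\varepsilon$, $\alpha$ and the number of label cover edges.

*Value 1.* Let $\sigma(\cdot)$ be a labeling of value $1$. In each component with second index $w$, open the hubs $(u,\sigma(u),\sigma(w))$ for all $u$. Every commodity then has a route of cost at most $C$. Thus $\mathrm{OPT}_p\le\Phi+C$.

*Value at most $\eta$.* Let $S$ contain $\gamma p$ hubs. We may assume $\gamma\le2(\Phi+C)/\Phi$, since otherwise the fixed costs alone exceed $\rho(\Phi+C)$.

Call a commodity *exceptional* if some link between its two components has both ends open. All links between these components come from commodities of one type. In each of the two components, list the third coordinates of the open hubs whose vertex $u$ belongs to the star of the relevant test. Each list has expected size at most $2\ell\gamma$. For an exceptional commodity, the projected lists intersect.

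Replace lists longer than $J$ by empty lists. For each type and each label in $\Sigma'$, apply (15) to the indicators that the projected lists contain this label. Summing over labels by Cauchy–Schwarz shows that making $z$ and $z'$ independent changes the expected size of the intersection by at most $J/\sqrt Q$. After this change, (14) applies. Hence
$$\Pr(\text{exceptional})\le4\ell\gamma/J+J^2\eta+J/\sqrt Q.$$
Choose $J$, and then $\eta$ and $Q$, so that this is at most $\varepsilon$.

Let $I$ and $I'$ indicate that the origin and the destination, respectively, have no open near hub. Lemma 5.2, Jensen's inequality and (15) give
$$\mathbb E(I+I')\ge2e^{-\gamma}-2\varepsilon,\qquad\mathbb E(II')\ge e^{-2\gamma}-3\varepsilon.$$
We claim that every open route $(i,j)$ of a commodity that is not exceptional costs at least
$$C+2\alpha+2(I+I')+2\chi\alpha II'.\tag{16}$$
Note that $D\ge2+4\alpha$ and $2+D=C+2+2\alpha$. A path between opposite sides that uses more than one link has length at least $3D\ge D+4$.

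Suppose first that $i$ is in the origin's component and $j$ is in the destination's. They are not linked, so $d(i,j)\ge D+2$. If $\chi=1$, all links between these components join near hubs of this commodity. So $I=I'=1$ then implies $d(i,j)\ge D+4$. Adding the access distances gives (16).

Otherwise, by symmetry, $i$ is outside the origin's component, and $d(o,i)\ge1+D$. The route costs at least $2+D+2I'$. This proves (16) unless $\chi=I=I'=1$, when a further $2\alpha$ is needed. It is found as follows.

- If $i\ne j$, then $\alpha d(i,j)\ge2\alpha$.
- If $i=j$ lies in the destination's component, then $d(o,i)\ge3+D$.
- If $i=j$ lies elsewhere, then $d(i,t)\ge1+D\ge3+2\alpha$.

Averaging (16) yields
$$z(S)\ge\gamma\Phi+C+2\alpha+4e^{-\gamma}+2\chi\alpha e^{-2\gamma}-O(\varepsilon).$$
By the choice of $\Phi$, this convex function of $\gamma$ is least at $\gamma=\rho$. By (3), its value there is $\rho(\Phi+C)-O(\varepsilon)$. Together with Proposition 5.1, this proves (a) and (b).

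*Part (c).* Take a large complete bipartite graph, $\Sigma=\Sigma'$ with $|\Sigma|\ge2/\eta$, and independent random bijections $\pi_e$. A Chernoff bound and a union bound over labelings show that some such instance has value at most $\eta$. So the lower bounds on $\mathrm{OPT}$ apply.

Every test is now covered by exactly $|\Sigma|$ pairs. In Case 1, setting $Y_i=1/|\Sigma|$ gives a fractional solution of cost $\Phi+2$. In Case 2, the links of each commodity contain a perfect matching between its two sets of $|\Sigma|^2$ near hubs. Set $Y_i=1/|\Sigma|^2$ and spread the commodity evenly over this matching. This satisfies (1) and (2) and costs at most $\Phi+C$. □

## 6 Conclusions

With the number of hubs as a parameter, and assuming ETH (randomized ETH for randomized algorithms), metric UHL has approximation threshold exactly $\rho(\alpha)$. After branching on groups of hubs, the lifted facets (2) are enough to reach it. For $0<\alpha<0.389$, no polynomial time computable strengthening of FACET-UHL has the same guarantee unless P = NP.

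Two questions remain open. We conjecture that $\rho^+(\alpha)$ is both the polynomial time threshold and the integrality gap of FACET-UHL, but we have proved only the lower bounds. Also, our rounding may open more than $p$ hubs, so it does not settle the $p$-hub median problem.
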